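# A Short Proof of the Candidate Path Selection Guarantee for Service Function Chains of Bounded Length

Claude

*Autonomous unpublished manuscript*

**Abstract**—The candidate path selection (CPS) algorithm of Shang, Liu and Yang places and routes service function chains so as to minimize operating cost plus node and link congestion. Its authors state that it is a $(1+d\ln|V|)$-approximation with high probability, where $V$ is the set of nodes and $d$ is an explicit function of the input. We give a short, self-contained proof for the same algorithm and the same $d$. The whole cost is written as one maximum, whose tail is bounded by a one-line recursion. Two conditions are needed: chains have bounded length, and the price of the lightest unsplit link load is at most a constant times the optimum. Both follow from assumptions, stated or tacit, of the original paper. We show that the guarantee is false if either condition is simply dropped.

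**Index Terms**—service function chain, network congestion, randomized rounding, approximation algorithm

## 1 Introduction

A service function chain (SFC) is a sequence of virtual network functions (VNFs). Deploying it means assigning each VNF to a network point of presence (N-PoP) and routing traffic from each VNF to the next. Cheap N-PoPs attract load, so Shang, Liu and Yang [1] charge a deployment for its operating cost, its most congested N-PoP and its most congested link. Their CPS algorithm rounds a linear relaxation of this problem, and their main theorem gives it an approximation ratio of $1+d\ln|V|$ with high probability.

The proof in [1] has five lemmas. One quotes a Chernoff bound, and one describes the marginals of the rounding and is left unproved. The other three treat the three costs separately. Each has its own random variables, its own lower bound on a part of the fractional optimum, and its own tail calculation.

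This separation is unnecessary. Charge a deployment for its operating cost and for the congestion of just *one N-PoP and one link*. This charge is a sum of independent contributions, one from each chain, and its mean is at most the optimum. The true cost is the largest of at most $|V|^3$ such charges. A single tail estimate therefore suffices, and it follows from linearity of expectation and independence.

The theorem is printed in [1] without hypotheses, and in that form it is false. We prove it under conditions implied by the assumptions on which [1] relies. Our contributions are as follows.

- We prove one failure bound for the ratio $1+d\ln|V|$, valid for every instance with $|V|\ge3$. It is below $1/|V|$ in large networks when the chain length and a relative link price $q$, defined in Section 2.3, are bounded.
- The proof uses no Chernoff bound or moment generating function, and no lower bound on the individual parts of the fractional optimum.
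- We show that the ratio of CPS can be linear in $|V|$ when either the chain length or $q$ is unrestricted.

Section 2 contains the model, the algorithm and the entire proof. Section 3 examines the scope of the guarantee. Section 4 discusses related work, and Section 5 concludes.

## 2 SFC Placement and the CPS Guarantee

### 2.1 Optimization Model

We use the model of [1], with the notation of Table 1. The network is a simple directed graph with $n\ge3$ N-PoPs and at least one link. All parameters are positive, except that $\beta$ and $\gamma$ may be zero. The subscripts min and max denote the extreme values of a parameter.

**TABLE 1: Notations**

| Notation | Definition |
|---|---|
| $V,\ E,\ R$ | N-PoPs, links and SFCs; $n=\lvert V\rvert$ |
| $k=\lvert X\rvert$ | number of VNFs in a chain |
| $l_r$ | demand of SFC $r$ |
| $\alpha^v_{r,x}$ | unit operating cost of VNF $x$ of SFC $r$ on $v$ |
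| $M^v,\ N^e$ | capacities of N-PoP $v$ and link $e$ |
| $\lambda^v,\ \mu^e$ | congestion weights of $v$ and $e$ |
| $\beta,\ \gamma$ | prices of N-PoP and link congestion |
| $A^v_{r,x}\in\{0,1\}$ | whether VNF $x$ of SFC $r$ is placed on $v$ |
| $f^e_{r,x}\in[0,1]$ | fraction of the traffic from VNF $x$ to VNF $x+1$ that uses $e$ |

The operating cost and the congestions are the linear functions

$$\mathcal G=\sum_{r,x,v}\alpha^v_{r,x}l_rA^v_{r,x},\qquad y^v=\frac{\lambda^v}{M^v}\sum_{r,x}l_rA^v_{r,x},\qquad z^e=\frac{\mu^e}{N^e}\sum_{r,x}l_rf^e_{r,x}.$$

The problem is to minimize

$$\mathrm{Cost}=\mathcal G+\beta\max_v y^v+\gamma\max_e z^e$$

subject to

$$\sum_vA^v_{r,x}=1\qquad(r\in R,\ 1\le x\le k),\tag{1}$$

$$\sum_{e\in in(v)}f^e_{r,x}-\sum_{e\in out(v)}f^e_{r,x}=A^v_{r,x+1}-A^v_{r,x}\qquad(r\in R,\ v\in V,\ 1\le x<k).\tag{2}$$

Let $OPT$ be the optimal cost. If chains have different lengths, Section 2 remains valid with $|R||X|$ read as the total number of VNFs and $k$, in the bounds, as the greatest length.

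### 2.2 Candidate Path Selection Algorithm

For each SFC $r$, form a layered network on the vertices $(v,x)$ with $0\le x\le k$. Contract layer $0$ to a source and layer $k$ to a sink. There are two kinds of arcs:

- a *placement arc* $(v,x-1)\to(v,x)$ carries $A^v_{r,x}$;
- a *link arc* $(u,x)\to(w,x)$, for $e=(u,w)$ and $1\le x<k$, carries $f^e_{r,x}$.

Constraints (1) and (2) say that these values form a unit flow. A source–sink path specifies a placement and a routing of the chain.

**Algorithm 1** (CPS [1]). Relax $A^v_{r,x}$ to $[0,1]$, find an optimal solution $(A,f)$ of the resulting linear program (LP), and cancel any flow cycles. Then do the following independently for each SFC.

1. While some link arc is positive, take one of least positive value $\varepsilon$. Extend it forward to the sink and backward to the source along positive arcs, changing layer only where no positive link arc is available. Give this path weight $\varepsilon$ and subtract $\varepsilon$ along it.
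2. Any remaining flow lies on paths that put the whole chain on one N-PoP. Give each such path its remaining flow as weight.
3. Merge paths with the same placement into one *candidate path*, which splits its traffic among them in proportion to their weights.
4. Select one candidate path, with probability equal to its total weight.

The description in [1] does not mention cycles or flow that uses no link. Cycle cancellation, which cannot raise the cost, and Step 2 fill in these two cases. Our analysis applies equally to any other path decomposition.

### 2.3 Proof of the Approximation Ratio

As in [1], let

$$d=\max\left\{\frac{\alpha_{\max}l_{\max}}{|R||X|\alpha_{\min}l_{\min}},\ \frac{2\lambda_{\max}l_{\max}M_{\max}}{\lambda_{\min}l_{\min}M_{\min}},\ \frac{3\mu_{\max}l_{\max}N_{\max}}{\mu_{\min}l_{\min}N_{\min}},\ \mathrm e^2\right\}.$$

An unsplit demand causes congestion at least $z_0=\mu_{\min}l_{\min}/N_{\max}$ on a link it crosses. Put

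$$q=\frac{\gamma z_0}{OPT},\qquad \kappa=k(1+q).$$

**Theorem 1.** *For every instance, the output of CPS satisfies*

$$\Pr\big[\mathrm{Cost}>(1+d\ln n)\,OPT\big]\le n^{\,3-\frac{\ln\ln n}{2\kappa}}.$$

*Thus CPS achieves the ratio $1+d\ln n$ with probability at least $1-1/n$ whenever $\kappa\le\frac18\ln\ln n$. In particular, it does so for all large $n$ when $k$ and $q$ are bounded.*

We use two short lemmas. The first is the usual flow decomposition argument.

**Lemma 1.** *The output of CPS is feasible, and its expectation is $(A,f)$.*

*Proof.* Every arc on a path of Step 1 carries at least $\varepsilon$. For link arcs this holds by the choice of $\varepsilon$. A placement arc is taken only when it is the sole way to continue, so by conservation it carries at least as much as the arc taken just before it. Each subtraction therefore leaves a nonnegative acyclic flow with fewer positive link arcs.

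Hence Steps 1 and 2 write the unit flow as a convex combination of paths. Step 3 only groups the terms of this combination, and the average of each group is a unit flow with an integral placement. Step 4 samples from the grouped combination. □

The second is a special case of a size-bias inequality of Arratia and Baxendale [2, Lemma 2.1], which we prove directly.

**Lemma 2.** *Let $S=\sum_rW_r$, where the $W_r\in[0,h]$ are independent and $\mathbb ES\le1$. Then $s\Pr[S\ge s]\le\Pr[S\ge s-h]$ for all $s>0$.*

*Proof.* The event $S\ge s$ implies $S-W_r\ge s-h$, and the latter event is independent of $W_r$. So

$$s\Pr[S\ge s]\le\sum_r\mathbb E\big[W_r\mathbf 1_{S\ge s}\big]\le\sum_r\mathbb E[W_r]\,\Pr[S-W_r\ge s-h]\le\Pr[S\ge s-h].\qquad\square$$

*Proof of Theorem 1.* Scale $\alpha,\beta,\gamma$ together so that $OPT=1$, and let $t=1+d\ln n$. The cost of the output is

$$\mathrm{Cost}=\max_{(v,e)\in V\times E}S^{v,e},\qquad S^{v,e}=\mathcal G+\beta y^v+\gamma z^e.$$

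Fix a pair $(v,e)$. The charge $S=S^{v,e}$ is linear, so it is a sum of independent nonnegative contributions $W_r$, one from each chain. By Lemma 1, $\mathbb ES$ is at most the LP optimum, and hence at most $1$.

One VNF contributes at most

$$\alpha_{\max}l_{\max}+\beta\frac{\lambda_{\max}l_{\max}}{M_{\min}}\le d\left(|R||X|\alpha_{\min}l_{\min}+\beta\frac{\lambda_{\min}l_{\min}}{M_{\max}}\right)\le d.$$

The last inequality holds because an optimal deployment pays for all $|R||X|$ VNFs and has an N-PoP that hosts a whole VNF. The traffic from one VNF to the next contributes at most $\gamma\mu_{\max}l_{\max}/N_{\min}\le d\gamma z_0=dq$. Thus $W_r\le h:=\kappa d$.

Apply Lemma 2 at $s=t,\ t-h,\ t-2h,\dots$ for as long as $s\ge t/2$. There are at least $t/(2h)\ge(\ln n)/(2\kappa)$ such values, and each is at least $\ln n>1$. Therefore

$$\Pr[S\ge t]\le(\ln n)^{-\frac{\ln n}{2\kappa}}=n^{-\frac{\ln\ln n}{2\kappa}}.$$

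A union bound over the at most $n^3$ pairs $(v,e)$ finishes the proof. □

## 3 Scope of the Guarantee

Nothing in this section is needed for the proof of Theorem 1.

### 3.1 Assumptions of the Original Analysis

Let $H$, $J$ and $K$ be the values of $\mathcal G$, $\max_vy^v$ and $\max_ez^e$ in the LP solution. Three assumptions occur in [1].

- **(A1)** The chain length $k$ is a constant. This is assumed in the running-time analysis of [1, Section 2.2].
- **(A2)** $|R||X|\ge n$. This is stated in the proof of [1, Lemma 4], where it gives $J\ge\lambda_{\min}l_{\min}/M_{\max}$.
- **(A3)** $K\ge z_0$. This is tacit. The proof of [1, Lemma 5] repeats that of Lemma 4 for links, and needs this counterpart of the bound on $J$.

Under (A3) we have $OPT\ge\gamma K\ge\gamma z_0$, so $q\le1$. Hence **Theorem 1 gives the main theorem of [1] under (A1) and (A3)**, with no need for (A2).

Alternatively, (A2) gives $OPT\ge n\alpha_{\min}l_{\min}$, so $q\le\gamma\mu_{\min}/(n\alpha_{\min}N_{\max})$. If the parameters stay in fixed positive ranges as $n$ grows, the two stated assumptions (A1) and (A2) therefore suffice. In both cases the failure probability decays faster than every power of $n$.

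*Remark (moderate $n$).* The constant $\frac18$ keeps the proof short but makes the threshold on $n$ very large. The calculation in [1] aims at failure probability $3/n$. Lemma 2 gives this figure under (A2) and (A3) as soon as $t=1+d\ln n\ge\mathrm e^{k+1}$. Indeed, iterating the lemma for as long as $s\ge1$ gives

$$-\ln\Pr[S\ge t]\ge\frac1h\int_1^t\ln u\,du\ge\frac th\ln\frac t{\mathrm e}\ge\frac{kd\ln n}{h}.$$

Apply this to $\mathcal G/H$, $y^v/J$ and $z^e/K$. By the definition of $d$, one may take $h=kd/i$ with $i=1,2,3$ respectively. There are at most $n^{i-1}$ sums of the $i$th kind, and each reaches $t$ with probability at most $n^{-i}$. So $\mathrm{Cost}\le t(H+\beta J+\gamma K)\le t\cdot OPT$ with probability at least $1-3/n$.

### 3.2 Neither Condition Can Be Dropped

Two steps in [1] fail for general instances. Multi-path routing can make $K$ much smaller than $z_0$. Also, the Chernoff bound is applied to individual VNFs, although the VNFs of one chain are placed by a single random choice. Each of these gaps leads to a counterexample.

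**Proposition 1.** *For each of the following statements, there are arbitrarily large instances with $d=\mathrm e^2$ and $|R||X|=n$ for which it holds.*

*(a) $k=2$, and every run of CPS costs at least $(n/20)\,OPT$.*

*(b) $q\le1$, $k=n$, and every run of CPS costs at least $(n-1)\,OPT$.*

*(c) $q=o(1)$, $k=(8+o(1))\ln\ln n$, and for some optimal LP solution CPS exceeds $(1+d\ln n)\,OPT$ with probability $1-o(1)$.*

*Proof.* In all three cases there are $m$ chains, $n=mk$, and every $l,\lambda,\mu,M,N$ equals $1$.

(a) Split $V$ into sets $U,U'$ of size $m$, with links in both directions between every node of $U$ and every node of $U'$. The first VNF of each chain costs $1$ on $U$ and $2$ on $U'$. The second costs $2$ on $U$ and $1$ on $U'$. Let $\beta=1$ and $\gamma=m^2/2$. Placing each chain whole on its own N-PoP shows that $OPT\le3m+2$.

In a fractional solution, let $\phi=\sum_r\sum_{v\in U}(A^v_{r,1}-A^v_{r,2})\le m$. By (2), this is the net flow from $U$ to $U'$. Then $\mathcal G=3m-\phi$, $\max_vy^v\ge1$ and $\max_ez^e\ge\phi/m^2$, so

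$$\mathrm{Cost}\ge3m+1-\phi/2\ge5m/2+1.$$

Equality is attained by spreading the first VNFs uniformly over $U$, the second VNFs uniformly over $U'$, and the traffic uniformly over the links from $U$ to $U'$.

Hence every LP optimum has $\phi=m$ and $\max_ez^e=1/m$. Its first VNFs lie in $U$, its second VNFs lie in $U'$, and no flow returns from $U'$ to $U$. Every candidate path is then a single link, so CPS pays at least $\gamma$. The ratio is at least $m^2/(6m+4)\ge n/20$.

(b) Take the complete network, with all $\alpha^v_{r,x}=1$, $\beta=n^2$ and $\gamma=1$. Placing one VNF on each N-PoP gives $OPT\le n^2+n+1$. Every fractional solution costs at least $n^2+n$, so $q\le n^{-2}$. This lower bound is attained by $A\equiv1/n$, $f\equiv0$. From that solution, CPS puts each chain whole on a uniformly random N-PoP.

For $m=1$ this LP optimum is unique, since equality forces $f\equiv0$ and $y^v=1$ for all $v$. Then CPS pays at least $n^3\ge(n-1)\,OPT$.

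(c) Use the instance and the LP solution of (b), now with $k=\lceil8\ln\ln m\rceil$. Raab and Steger [3, Theorem 1] show the following. If $m$ balls are thrown independently and uniformly into $n$ bins, where $n/\mathrm{polylog}(n)\le m\le n$, then with probability $1-o(1)$ the fullest bin holds $(1+o(1))\ln n/\ln(n\ln n/m)$ balls. Each ball here is a chain of $k$ VNFs, so $\max_vy^v=(8+o(1))\ln n$ with probability $1-o(1)$. The ratio is then at least $(8-o(1))\ln n$, and $8>\mathrm e^2$. □

Part (c) shows that the condition $\kappa\le\frac18\ln\ln n$ in Theorem 1 is best possible up to its constant factor.

## 4 Related Work

The closest work is that of Shang, Liu and Yang [1], which has an earlier conference version [4]. The model, the algorithm and the ratio $1+d\ln|V|$ are theirs. We know of no other proof of their theorem, and of no earlier counterexample to its unrestricted form.

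Decomposing a fractional flow into paths and sampling one of them goes back to Raghavan and Thompson [5]. Even, Rost and Schmid [6] and Rost and Schmid [7] apply randomized rounding to service chains. The layered network appears in [7] and, as a product network, in Even, Medina and Patt-Shamir [8]. Lemma 1 is the standard decomposition argument of this literature, checked for the path rule of CPS. Rost and Schmid [7], [9] bound the objective and the resource loads by separate tail estimates, and treat the allocation of a whole request as one random variable. We borrow the latter idea.

Ghosh and Goldstein [10] introduced bounded size-bias couplings as a tool for concentration. The recursion in Lemma 2 and its iteration are due to Arratia and Baxendale [2]. Writing a sum of maxima as one maximum is an elementary identity. Our contribution is to combine the two, so that every chain is compared directly with the integral optimum and three analyses become one.

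## 5 Conclusion and Future Work

For chains of bounded length and bounded relative link price $q$, the high-probability guarantee of CPS follows from one maximum and one tail recursion. Neither condition can be dropped for this algorithm. It would be interesting to know whether a stronger relaxation gives a logarithmic ratio without them. We have not addressed the online algorithm of [1].

## References

[1] X. Shang, Z. Liu, and Y. Yang, "Online service function chain placement for cost-effectiveness and network congestion control," *IEEE Transactions on Computers*, vol. 71, no. 1, 2022.

[2] R. Arratia and P. Baxendale, "Bounded size bias coupling: a Gamma function bound, and universal Dickman-function behavior," *Probability Theory and Related Fields*, vol. 162, 2015. arXiv:1306.0157.

[3] M. Raab and A. Steger, "'Balls into bins': A simple and tight analysis," in *RANDOM*, 1998, pp. 159–170.

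[4] X. Shang, Z. Liu, and Y. Yang, "Network congestion-aware online service function chain placement and load balancing," in *ICPP*, 2019.

[5] P. Raghavan and C. D. Thompson, "Randomized rounding: a technique for provably good algorithms and algorithmic proofs," *Combinatorica*, vol. 7, no. 4, pp. 365–374, 1987.

[6] G. Even, M. Rost, and S. Schmid, "An approximation algorithm for path computation and function placement in SDNs," in *SIROCCO*, 2016.

[7] M. Rost and S. Schmid, "Service chain and virtual network embeddings: Approximations using randomized rounding," arXiv:1604.02180, 2016.

[8] G. Even, M. Medina, and B. Patt-Shamir, "Competitive path computation and function placement in SDNs," arXiv:1602.06169, 2016.

[9] M. Rost and S. Schmid, "(FPT-)Approximation algorithms for the virtual network embedding problem," arXiv:1803.04452, 2018.

[10] S. Ghosh and L. Goldstein, "Concentration of measures via size-biased couplings," *Probability Theory and Related Fields*, vol. 149, pp. 271–278, 2011.
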